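# The Statistical Price of Regressor Extension and Mixing with White Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic regressor extension and mixing (DREM) splits a regression with $d$ unknowns into $d$ scalar regressions. This paper asks how much accuracy the splitting costs. We study diffusion estimators on jointly connected, doubly stochastic digraphs, with independent white Gaussian regressors and noises. The price of a scheme is its best asymptotic mean-square error divided by the centralized Cramér–Rao bound. We consider every time-invariant rule that eliminates the other parameters linearly from the last $m$ samples. As $d\to\infty$, uniformly in $m\ge d$, the least price is asymptotic to $1+y$, where
$$1/y-y-2\log y=2\kappa+2\log(\kappa-1),\qquad \kappa=m/(d-1).$$
For the usual square window $m=d$, the least price is asymptotic to $2\log d$, and a change of one denominator in the standard algorithm attains it. Gains depending only on the determinant do not. The standard gain $\delta/(\mu+\delta^2)$ has a superexponential price for fixed $\mu$, and a price of order $d^{1/8}\log d$ for the best $\mu$. The best nonnegative weighting by a function of $\delta^2$ has a price of order $d^{1/8}\sqrt{\log d}$.

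## 1 Introduction

The DREM procedure of Aranovskiy et al. (2017) stacks filtered or delayed copies of a linear regression and multiplies the stack by an adjugate matrix. Each unknown parameter then obeys its own scalar regression, whose regressor is a determinant $\delta$. Without noise, this gives errors that are monotone in every coordinate. Ortega et al. (2021) have generalized the extension step, in particular to sliding windows longer than the dimension.

Work on DREM under noise has concentrated on whether the estimates converge. Wang et al. (2020) bound the error under bounded disturbances, and Glushchenko and Lastochkin (2023) obtain convergence by using instrumental variables. Yan and Ishii (2023) treat Gaussian noises in a sensor network. Each of their sensors mixes its last $d$ samples, adapts with the gain $\delta/(\mu+\delta^2)$, and averages with its neighbors over a time-varying digraph. They prove mean-square convergence, and they note that mixing makes the noise correlated because every measurement enters several windows.

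This leaves a quantitative question. *How far is such an estimator from least squares, and how much of the gap can be closed by a better gain or a better extension?* We have not found this question in the DREM literature.

The closest results are in statistics. By a formula of Jacobi, least squares is the $\delta^2$-weighted average of the exact fits to *all* subsets of $d$ samples (Mayo and Gray, 1997). DREM uses only consecutive subsets. For *disjoint* blocks of $\kappa d$ samples, averaging many blockwise least-squares fits inflates the error by $\kappa/(\kappa-1)$ (Dobriban and Sheng, 2021; see also Rosenblatt and Nadler, 2016). Those results do not cover overlapping windows or optimize the way in which the other parameters are eliminated.

We answer the question for white Gaussian regressors. The contributions are as follows.

(1) We reduce the asymptotic error of the network to one number attached to the mixing rule, called its price (Theorem 1). The digraphs do not affect it.

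(2) We determine the least price, as $d\to\infty$, over all time-invariant rules with memory $m$ (Theorem 2). The main step is a lower bound valid for all $m\ge d\ge4$. Every rule induces a unit flow on a tree of words, and its price is at least the energy of that flow.

(3) For square windows, we find the least price of determinant gains, with sharp asymptotic constants (Theorem 3). An asymptotically optimal choice in the algorithm of Yan and Ishii is $\mu=(d-1)!\sqrt d$.

| Scheme | Memory | Price as $d\to\infty$ | Source |
|---|---|---|---|
| Disjoint blocks | $\kappa d$, $\kappa>1$ | $\kappa/(\kappa-1)$ | Dobriban and Sheng |
| Best rule | $\kappa d$, $\kappa>1$ | $F(\kappa)$, see (7) | Theorem 2 |
| Standard gain, fixed $\mu$ | $d$ | superexponential | Theorem 3 |
| Standard gain, $\mu\to\infty$ first | $d$ | $(d+1)(2d+1)/6$ | Theorem 3 |
| Standard gain, best $\mu$ | $d$ | $\frac K2d^{1/8}\log d$ | Theorem 3 |
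| Best determinant rule | $d$ | $Kd^{1/8}\sqrt{2\pi\log d}$ | Theorem 3 |
| Best rule | $d$ | $2\log d$ | Theorem 2 |

*Table 1. Prices for white Gaussian regressors. Here $K\approx1.16$.*

Section 2 states the model, and Section 3 defines the estimators. Section 4 contains the analysis. Section 5 evaluates the formulas, and Section 6 concludes.

*Notations.* A prime denotes transposition, $[M]_\ell$ is row $\ell$ of $M$, and $\mathbf e_t$ is a coordinate vector. We write $|\cdot|$ for the Euclidean or spectral norm, $\|\cdot\|=(\mathbb E|\cdot|^2)^{1/2}$, and $J=\mathbf 1\mathbf 1'/n$. The constant $C$ may change from line to line. For Bartlett's decomposition and the basic properties of Wishart matrices, see Muirhead (1982).

## 2 Problem Formulation

Sensors $i=1,\dots,n$ observe
$$y_i(k)=\theta'\phi_i(k)+w_i(k),\qquad \theta\in\mathbb R^d,\quad d\ge2.$$
They communicate through deterministic weight matrices $A(k)=[a_{ij}(k)]$ and use deterministic stepsizes $\alpha_k>0$. We index the data by $k\in\mathbb Z$, so that the first window is full. The estimates start from deterministic values at $k=0$.

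**Assumption 1.**

1. Each $A(k)$ is doubly stochastic. Its diagonal entries and its nonzero entries are at least some fixed $\underline a>0$.
2. For some fixed length, the union of the digraphs over each interval of that length is strongly connected.
3. The variables $\phi_i(k)\sim\mathcal N(0,I_d)$ and $w_i(k)\sim\mathcal N(0,R_i)$, with $R_i>0$, are all independent.
4. $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$, and $\alpha_{k+1}/\alpha_k\to1$.

The first two items are the network conditions of Yan and Ishii. The third replaces their bounded, persistently exciting regressors by a probability model, under which the error can be computed.

The Fisher information gained by the network per step is $\sum_iR_i^{-1}I_d$. The Cramér–Rao bound for one coordinate after $k$ steps is therefore $P_{\rm CR}/k$, where
$$P_{\rm CR}=\Big(\sum_iR_i^{-1}\Big)^{-1}.$$
Centralized weighted least squares attains it asymptotically.

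## 3 Estimation Algorithm Design

### 3.1 Mixing rules

Fix a coordinate $\ell$ and a memory $m\ge d$, and put $p=d-1$. Let $\Phi(k)\in\mathbb R^{m\times d}$ and $Y(k)\in\mathbb R^m$ stack one sensor's regressors and outputs over the window $W_k=\{k-m+1,\dots,k\}$. Let $x$ be column $\ell$ of $\Phi$, and let $X$ consist of the other $p$ columns.

**Definition 1.** A *mixing rule* is a measurable map $g:\mathbb R^{m\times d}\to\mathbb R^m$ such that
$$X'g(\Phi)=0\ \text{a.s.},\qquad \mathbb E|g|^2<\infty,\qquad \lambda\triangleq\mathbb E\omega>0,\quad\text{where }\omega\triangleq x'g(\Phi).$$
It is *bounded* if $\omega$ is bounded.

A rule yields the scalar regression $g'Y=\omega\theta^\ell+\text{noise}$. We absorb the adaptation gain into $g$. Any extension by a $d\times m$ matrix $H(\Phi)$, followed by mixing and by a gain computed from $\Phi$, has this form, with $g'$ a multiple of $[\operatorname{adj}(H\Phi)H]_\ell$. Two cases will be important.

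* A *determinant rule* has $m=d$ and $g'=f(\delta^2)[\Phi^{-1}]_\ell$, where $\delta=\det\Phi$ and $f\ge0$. The rule of Yan and Ishii is $f_\mu(s)=s/(\mu+s)$.
* The *projection rule* is $g=\Pi x$, where $\Pi$ is the orthogonal projector onto $\ker X'$. For $m=d$, it results from replacing the denominator $\mu+\delta^2$ of their gain by $|[\operatorname{adj}\Phi]_\ell|^2$.

### 3.2 The algorithm and its price

**Algorithm 1 (combine then adapt).** Sensor $i$, with a bounded rule $g_i$, computes
$$\bar\theta_i^\ell(k)=\sum_ja_{ij}(k)\hat\theta_j^\ell(k),$$
$$\hat\theta_i^\ell(k+1)=\bar\theta_i^\ell(k)+\alpha_k\big(g_i(\Phi_i(k))'Y_i(k)-\omega_i(k)\bar\theta_i^\ell(k)\big).$$
The adapt-then-combine version performs the two steps in the opposite order.

Let $g^{(k)}\in\mathbb R^{\mathbb Z}$ be the vector $g(\Phi(k))$ placed on $W_k$, and let $z=\sum_kg^{(k)}$. Thus $z_t$ is the total coefficient given to the measurement at time $t$.

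**Definition 2.** The *price* of $g$ is
$$\rho(g)=\frac{\mathbb Ez_0^2}{\lambda^2}=\frac1{\lambda^2}\sum_{|s|<m}\mathbb E\langle g^{(0)},g^{(s)}\rangle. \tag{1}$$
Its infimum over all rules is denoted by $\rho^*(d,m)$.

Stationarity gives the second equality in (1), and also $\mathbb E[z_0x_0]=\lambda$. Hence $\rho\ge1$. The price is invariant under scaling of $g$ and continuous in $L^2$. Replacing $g$ by $g\mathbf 1_{\{|\omega|\le B\}}$ and letting $B\to\infty$ shows that bounded rules have the same infimum.

**Remark 1.** A common regressor covariance $\Sigma>0$ reduces to the white case. Replace $x$ by its normalized population residual on $X$, and whiten $X$. This preserves $\ker X'$. Both the asymptotic errors and $P_{\rm CR}$ are multiplied by $(\Sigma^{-1})_{\ell\ell}$, and $\mu$ is replaced by $\mu/\det\Sigma$.

## 4 Performance Analysis

Assumption 1 is in force throughout.

### 4.1 The asymptotic error of the network

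**Lemma 1.**

1. (Nedić and Ozdaglar, 2009.) There is $\sigma<1$ such that $|A(k-1)\cdots A(t)-J|\le C\sigma^{k-t}$ for all $k\ge t$.
2. (Polyak, 1987.) Suppose that $v_k\ge0$ and $v_{k+1}\le(1-q_k)v_k+o(q_k)$, where $0<q_k\le1$ and $\sum q_k=\infty$. Then $v_k\to0$.

The next result justifies Definition 2. It is of a standard type in distributed stochastic approximation (cf. Bianchi et al., 2013). We give a proof because the gains and noises here are correlated across windows.

**Theorem 1.** Let the bounded rules $g_i$ have means $\lambda_i$ and prices $\rho_i$. For either version of Algorithm 1 and every sensor $j$,
$$\liminf_{k\to\infty}k\,\mathbb E\big(\hat\theta^\ell_j(k)-\theta^\ell\big)^2\ \ge\ P\triangleq\frac{\sum_i\lambda_i^2\rho_iR_i}{(\sum_i\lambda_i)^2}\ \ge\ P_{\rm CR}\min_i\rho_i .$$
If $k\alpha_k\to n/\sum_i\lambda_i$, the limit exists and equals $P$. If $g_i=g/R_i$ for all $i$, then $P=\rho(g)P_{\rm CR}$.

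*Proof.* The comparisons with $P_{\rm CR}$ follow from the Cauchy–Schwarz inequality and from substitution.

Let $e_k\in\mathbb R^n$ collect the errors. Put $\nu_k=\mathbf 1'e_k/n$, $r_k=(I-J)e_k$, and $M_k=1+\max_{t\le k}\|e_t\|$. In both versions, $\|e_{k+1}-A(k)e_k\|\le C\alpha_kM_k$. Lemma 1(1) and $\alpha_{k+1}/\alpha_k\to1$ then give
$$\|r_k\|\le C\alpha_kM_k. \tag{2}$$
Let $\bar\omega_k$ and $\bar\zeta_k$ be the network averages of $\omega_i(k)$ and of the mixed noises. Double stochasticity gives
$$\nu_{k+1}=(1-\alpha_k\bar\omega_k)\nu_k+\alpha_k\bar\zeta_k+\varepsilon_k,\qquad \|\varepsilon_k\|\le C\alpha_k\|r_k\|. \tag{3}$$

Put $v_k=\mathbb E\nu_k^2$, $\bar\lambda=\sum_i\lambda_i/n$, and $\eta_k=\sqrt{v_k}+\alpha_kM_k$. With $k'=k-m+1$, the variable $\nu_{k'}$ is independent of $(\bar\omega_k,\bar\zeta_k)$, and
$$\Big\|\nu_k-\nu_{k'}-\sum_{t=k'}^{k-1}\alpha_t\bar\zeta_t\Big\|\le C\alpha_k\eta_k.$$
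Consequently,
$$\mathbb E[\bar\omega_k\nu_k^2]=\bar\lambda v_k+O(\alpha_kM_k\eta_k),$$
$$\mathbb E[\nu_k\bar\zeta_k]=\alpha_k\Big(\sum_{s=1}^{m-1}\mathbb E[\bar\zeta_0\bar\zeta_s]+o(1)+O(\eta_k)\Big).$$
By (1), $\sum_{|s|<m}\mathbb E[\bar\zeta_0\bar\zeta_s]=\bar\lambda^2P$. Squaring (3) therefore gives
$$v_{k+1}=(1-2\bar\lambda\alpha_k)v_k+\gamma_k\alpha_k^2,\qquad \gamma_k=\bar\lambda^2P+o(1)+O(M_k\eta_k). \tag{4}$$

Since $\eta_k\le CM_k$, relations (2) and (4) imply
$$M_k^2\le C_{k_0}+CM_k^2\sum_{t\ge k_0}\alpha_t^2$$
for all large $k_0$. Hence $M_k$ is bounded. Lemma 1(2) now gives $v_k\to0$, and so $\gamma_k\to\bar\lambda^2P>0$.

Iterating (4) any fixed number of times shows that $v_k/\alpha_k^2\to\infty$. By (2), the mean-square error of each sensor is then asymptotic to $v_k$.

Completing the square in (4) gives $v_{k+1}\ge v_k-\bar\lambda^2v_k^2/\gamma_k$. Thus $1/v_{k+1}-1/v_k\le1/P+o(1)$, which proves the lower bound. If $k\alpha_k\to1/\bar\lambda$, then (4) gives
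$$|(k+1)v_{k+1}-P|\le\big(1-\tfrac1{2k}\big)|kv_k-P|+o(1/k).$$
Lemma 1(2) yields $kv_k\to P$. $\square$

### 4.2 Local relations and words

Let $X_t\in\mathbb R^p$ be the regressor at time $t$ with coordinate $\ell$ removed. A *local relation* is a random vector
$$h=\sum_{W\ni0}h^W,$$
where the sum is over the windows containing $0$. Each piece $h^W$ is square integrable, is supported on $W$, depends only on $(X_t)_{t\in W}$, and satisfies $\sum_th^W_tX_t=0$.

**Lemma 2.** $\rho^*(d,m)=\inf\{\mathbb E|h|^2:\ h\text{ is a local relation and }\mathbb Eh_0=1\}$.

*Proof.* Write $\mathcal X=(X_t)_{t\in\mathbb Z}$. Given a rule with $\lambda=1$, put $h^{W_k}=\mathbb E[g^{(k)}x_0\mid\mathcal X]$. This vanishes unless $0\in W_k$, and the sum is a local relation with $\mathbb Eh_0=1$. By stationarity and Bessel's inequality conditional on $\mathcal X$,
$$\mathbb E|h|^2=\sum_t\mathbb E\big(\mathbb E[z_0x_{-t}\mid\mathcal X]\big)^2\le\mathbb Ez_0^2.$$

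Conversely, given $h$, let $h^s=\sum_{W\ni s}h^{s,W}$ be its translate by $s$. Then $g^{(k)}=\sum_{s\in W_k}x_sh^{s,W_k}$ defines a rule with $z_0=\sum_sx_sh_0^s$. It has $\lambda=\mathbb Eh_0$ and $\mathbb Ez_0^2=\mathbb E|h|^2$. $\square$

A *word of depth $q$* is a sequence $\mathbf t=(t_0,\dots,t_q)$ of distinct integers with $t_0=0$. Its *slack* is
$$a(\mathbf t)=m-1-(\max_jt_j-\min_jt_j).$$
It is *admissible* if $a(\mathbf t)\ge0$, that is, if it fits in a window. The admissible words form a tree with root $(0)$, in which the children $\mathbf ts$ of $\mathbf t$ are obtained by appending one letter. A word of depth $q$ and slack $a$ has
$$m-a-q-1\ \text{children of slack }a,\quad\text{and two children of each slack }0,\dots,a-1. \tag{5}$$

The conductances of this tree will be compared with the following functions. For real $N,b>0$ and $a\ge0$, let $u=u_{N,b}(a)$ be the solution in $[b,a+b]$ of
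$$\frac{b-a}u+2\log\frac ub-1=\frac{a+b-u}N, \tag{6}$$
and put $c_{N,b}=u/(N+u)$. For $N=0$, put $u_{0,b}(a)=a+b$ and $c_{0,b}=1$. Finally, for $\kappa>1$, define
$$F(\kappa)=1+y,\qquad \frac1y-y-2\log y=2\kappa+2\log(\kappa-1),\quad y>0. \tag{7}$$
The left side of the equation decreases from $+\infty$ to $-\infty$, so $F$ is well defined and continuous. It satisfies $F(\kappa)\sim2\log\frac1{\kappa-1}$ as $\kappa\downarrow1$, and $F(\kappa)-1\sim\frac1{2\kappa}$ as $\kappa\to\infty$.

**Lemma 3.** The solution of (6) exists and is unique. For $N>0$, $c$ is a continuous function of $(a/N,b/N)$. Moreover:

1. $c$ is nondecreasing in $a$, and $u(a)=(N+b-a)c(a)+2\int_0^ac$.
2. $c_{N,b}(N+b)=1/F(1+b/N)$ for $N>0$.
3. If $N\ge1$ and $a\le N-1+b$, then $u_{N-1,b}(a)-c_{N-1,b}(a)\le u_{N,b}(a)$.

The proof is in Appendix A.

### 4.3 A lower bound for every rule

For a word $\mathbf t$ of depth $q<p$, apply the Gram–Schmidt process to $X_{t_0},\dots,X_{t_q}$. Call the resulting unit vectors $\xi_0,\dots,\xi_q$, and put $L_j=\langle X_{t_j},\xi_j\rangle$. Define
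$$\psi_{\mathbf t}=\prod_{j=1}^q\Big(-\frac{\langle X_{t_j},\xi_{j-1}\rangle}{L_{j-1}}\Big).$$
Let $D=d-3$, and write $(D)_q=D(D-1)\cdots(D-q+1)$.

**Lemma 4.** Let $d\ge4$, and let $h$ be a local relation with $\mathbb Eh_0=1$. For words of depth $q\le D$, put $\mathcal I(\mathbf t)=\mathbb E[h_{t_q}\psi_{\mathbf t}]$. Then:

1. $\mathcal I$ equals $1$ at the root and vanishes on inadmissible words.
2. $\mathcal I(\mathbf t)=\sum_{s\notin\mathbf t}\mathcal I(\mathbf ts)$ whenever $q<D$.
3. $\mathbb E|h|^2\ge\sum_{q=0}^D(D)_q\sum_{\mathbf t\text{ of depth }q}\mathcal I(\mathbf t)^2$.

*Proof.* By Bartlett's decomposition, the numerators and denominators in $\psi_{\mathbf t}$ are all independent. The numerators are standard normal, and $L_j^2\sim\chi^2_{p-j}$. Hence
$$\mathbb E\psi_{\mathbf t}^2=\prod_{j=0}^{q-1}\frac1{p-j-2}=\frac1{(D)_q}.$$

For $1\le j\le q$, let $\mathcal R_j$ reverse the component of $X_{t_j}$ along $\xi_{j-1}$ and fix all other vectors. This map preserves the joint law. It fixes every $\xi_i$ and $L_i$ of the word $\mathbf t$, and it changes the sign of $\psi_{\mathbf t}$.

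(1) The value at the root is $\mathbb Eh_0$. If $\mathbf t$ is inadmissible, each window $W\ni0$ misses some letter $t_j$ with $j\ge1$. Then $\mathcal R_j$ fixes $h^W$, so $\mathbb E[h^W_{t_q}\psi_{\mathbf t}]=0$.

(2) Take the inner product of $\sum_sh_sX_s=0$ with $\xi_q$. The earlier letters drop out, leaving
$$h_{t_q}L_q+\sum_{s\notin\mathbf t}h_s\langle X_s,\xi_q\rangle=0.$$
Multiplying by $\psi_{\mathbf t}/L_q$ gives $h_{t_q}\psi_{\mathbf t}=\sum_{s\notin\mathbf t}h_s\psi_{\mathbf ts}$. Now take expectations.

(3) We claim that distinct words $\mathbf t,\tilde{\mathbf t}$ have orthogonal functions $\psi$. Let $(t_0,\dots,t_{j-1})$ be their longest common prefix. One of them, say $\mathbf t$, has a further letter $t_j$.

In $\tilde{\mathbf t}$, this letter is either absent or in a position $i>j$. In the second case, $\psi_{\tilde{\mathbf t}}$ depends on $X_{t_j}$ only through its component orthogonal to the vectors in positions $0,\dots,i-2$. These positions include the common prefix. In both cases, $\mathcal R_j$ fixes $\psi_{\tilde{\mathbf t}}$ and negates $\psi_{\mathbf t}$, which proves the claim.

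Apply Bessel's inequality to each $h_s$, using the words that end in $s$, and sum over $s$. $\square$

Thus $\mathcal I$ is a unit flow on the tree of admissible words. We bound its energy by the series and parallel laws for trees (see Lyons and Peres, 2016), written out as an induction.

**Lemma 5.** For $m\ge d\ge4$, $\ \rho^*(d,m)\ge F\big(\frac{m+1}{d-3}\big)$.

*Proof.* Take $b=m+1-D$ and omit it from the subscripts. For an admissible word of depth $q\le D$, put $N=D-q$ and define recursively
$$\mathcal E(\mathbf t)=\mathcal I(\mathbf t)^2+N\sum_{\text{children}}\mathcal E(\mathbf ts),$$
with no second term when $N=0$. At the root, $\mathcal E$ is the right side of Lemma 4(3).

We show by induction on $N$ that $\mathcal E(\mathbf t)\ge\mathcal I(\mathbf t)^2/c_N(a)$, where $a=a(\mathbf t)$. For $N=0$ this is an equality.

Let $N\ge1$. The first count in (5) equals $N+b-a-2$, so $a\le N+b-2$. By Lemma 3(1) and (3),
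$$\sum_{\text{children}}c_{N-1}(a(\mathbf ts))\le(N+b-a-2)c_{N-1}(a)+2\int_0^ac_{N-1}=u_{N-1}(a)-c_{N-1}(a)\le u_N(a).$$
The induction hypothesis, Lemma 4(1)–(2) and the Cauchy–Schwarz inequality give $\sum\mathcal E(\mathbf ts)\ge\mathcal I(\mathbf t)^2/u_N(a)$. Since $1+N/u_N=1/c_N$, the induction is complete.

The root has slack $m-1\le D+b$. Hence $\mathbb E|h|^2\ge1/c_D(D+b)=F((m+1)/D)$, and Lemma 2 finishes the proof. $\square$

### 4.4 Rules that attain the bound

From now on, $b=m-p$. We treat short windows first.

**Lemma 6.** The price of the projection rule is at most $7+2\log(m/b)$. If $m=d$, it is at most $2\sum_{j=1}^d1/j-1\le1+2\log d$.

*Proof.* Let $\Pi_s$ be the projector of the window $W_s$, extended by zero. It has rank $b$, so $\lambda=b$ and
$$\rho=b^{-2}\sum_{|s|<m}\mathbb E\operatorname{tr}(\Pi_0\Pi_s).$$

Fix $b\le s<m$. The windows $W_0$ and $W_s$ share $r=m-s\le p$ rows of $X$. Collect these in a matrix $U$, and let $\Sigma=UU'$. This is an $r\times r$ standard Wishart matrix with $p$ degrees of freedom.

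Let $B$ hold the other $s$ rows of one of the windows. The relation $U'v+B'\tilde v=0$ holds exactly when $B'\tilde v\perp\ker U$ and $v=-\Sigma^{-1}UB'\tilde v$. The first condition defines a $b$-dimensional space which, given $U$, is independent of $UB'$. Choosing an orthonormal basis of that space shows that the block of the projector on the shared rows is
$$H(I+H'H)^{-1}H',$$
where, given $U$, the $b$ columns of $H$ are independent $\mathcal N(0,\Sigma^{-1})$ vectors. The matrices $H_0,H_s$ of the two windows are conditionally independent.

Put $S=I+H_0H_0'$ and $Z=S^{-1/2}H_s$. The joint density of $(\Sigma,H_0)$ is proportional to
$$(\det\Sigma)^{(p+b-r-1)/2}e^{-\operatorname{tr}(S\Sigma)/2}.$$
Given $H_0$, the matrix $S^{1/2}\Sigma S^{1/2}$ is therefore standard Wishart, and $Z$ is invariant under left rotations. The projector $P_Z$ onto the range of $Z$ thus satisfies $\mathbb E[P_Z\mid H_0]\le(b/r)I$.

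The two blocks are $I-S^{-1}$ and
$$S^{1/2}Z(I+Z'SZ)^{-1}Z'S^{1/2}\le S^{1/2}P_ZS^{1/2}.$$
For $s\ge b+2$, we obtain
$$\mathbb E\operatorname{tr}(\Pi_0\Pi_s)\le\mathbb E\operatorname{tr}(H_0H_0'P_Z)\le\frac{b^2}r\,\mathbb E\operatorname{tr}\Sigma^{-1}=\frac{b^2}{s-b-1}.$$
Use this for $|s|\ge2b+2$, and use $\operatorname{tr}(\Pi_0\Pi_s)\le b$ otherwise. Then
$$\rho\le\frac{4b+3}b+2\sum_{j=b+1}^m\frac1j\le7+2\log\frac mb.$$

If $m=d$, then $b=1$ and
$$\operatorname{tr}(\Pi_0\Pi_s)=\frac{(H_0'Z)^2}{1+|Z|^2+(H_0'Z)^2}\le\frac\tau{1+\tau},\qquad \tau=\frac{(H_0'Z)^2}{|Z|^2}.$$
The variable $\tau$ has the law of one squared coordinate of $H_0$, which is a ratio $\chi_1^2/\chi_s^2$ of independent variables. The expected trace is thus at most $1/(s+1)$ for every $s\ge1$. $\square$

For longer windows, we reverse the argument of Section 4.3 and build a relation from a flow.

**Lemma 7.** For all $m\ge d$, $\rho^*(d,m)\le m/b$. If $d\to\infty$ and $m/p\to\kappa\in(1,\infty)$, then $\limsup\rho^*(d,m)\le F(\kappa)$.

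*Proof.* Fix an integer $0\le Q<p$, and write $c=c_{p,b}$ and $u=u_{p,b}$.

For an admissible word $\mathbf t$ of depth $q\le Q$, project the vectors $X_s$, $s\notin\{t_0,\dots,t_{q-1}\}$, onto the orthogonal complement of $X_{t_0},\dots,X_{t_{q-1}}$. We construct a linear relation $h^{\mathbf t}$ among these projections, with $\mathbb Eh^{\mathbf t}_{t_q}=1$. It will be a sum over the windows $W\supset\mathbf t$. The piece for $W$ will be a relation among the projections indexed by $W$, and a function of their Gram matrix. At the root, this is a local relation. Put
$$B(\mathbf t)=\mathbb E|h^{\mathbf t}|^2,\qquad U(\mathbf t)=\mathbb E(h^{\mathbf t}_{t_q})^2.$$

*Depth $Q$.* Choose one window containing $\mathbf t$. Its $m-Q$ projected vectors have a uniformly distributed $b$-dimensional space of relations. Let $\Pi$ project onto that space, and put $h^{\mathbf t}=\frac{m-Q}b\Pi\mathbf e_{t_Q}$. A diagonal entry of $\Pi$ has the law $\mathrm{Beta}(b/2,(p-Q)/2)$. Hence
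$$\mathbb Eh^{\mathbf t}_{t_Q}=1,\qquad B(\mathbf t)\le m/b,\qquad U(\mathbf t)\le1+2/b.$$
The choice $Q=0$ proves the first claim.

*Depth $q<Q$.* For the children $\mathbf ts$, put $\pi_s=c(a(\mathbf ts))/S$, where $S$ makes the sum equal to $1$. With $\eta_s=\langle X_s,\xi_q\rangle$ for $s\notin\mathbf t$, define
$$v=\sum_{\text{children}}\pi_s\eta_sh^{\mathbf ts},\qquad h^{\mathbf t}=\langle\eta,v\rangle\mathbf e_{t_q}-L_qv.$$
This is a relation. Its component along $\xi_q$ cancels by construction, and its other components cancel because each $h^{\mathbf ts}$ is a relation. The same formula, applied piece by piece, preserves the decomposition into windows.

The standard Gaussian family $\eta$, the length $L_q$, and the family $(h^{\mathbf ts})_s$ are independent. Let $G$ be the matrix with columns $\pi_sh^{\mathbf ts}$, so that $v=G\eta$. Put
$$T=\mathbb E\operatorname{tr}(G'G)=\sum_s\pi_s^2B(\mathbf ts).$$
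Then $\mathbb Eh^{\mathbf t}_{t_q}=\mathbb E\operatorname{tr}G=1$. The second-moment formula for a Gaussian quadratic form gives
$$U(\mathbf t)\le\mathbb E(\operatorname{tr}G)^2+2T\le\max_sU(\mathbf ts)+2T,\qquad B(\mathbf t)=U(\mathbf t)+(p-q)T. \tag{8}$$

*The limit.* Let $\tau_q$ be the maximum of $c(a(\mathbf t))B(\mathbf t)$ at depth $q$. Then $T\le\tau_{q+1}/S$. By (5) and Lemma 3(1), $S\ge u(a)-Q-2$, and $u(a)\ge b$ is of order $d$.

Backward induction in (8) now shows that $\tau_q=O(1)$ and $U=1+O(1/d)$, with constants depending on $Q$ and $\kappa$. Since $cp/u=1-c$,
$$cB(\mathbf t)\le c+(1-c)\tau_{q+1}+O(1/d).$$
Moreover, $1-c\le1-c(0)=p/m$. Hence
$$(\tau_q-1)^+\le\frac pm(\tau_{q+1}-1)^++O(1/d),\qquad \limsup\tau_0\le1+\frac{\kappa^{-Q}}{\kappa-1}.$$
By Lemma 2, $\rho^*\le\tau_0/c(m-1)$. By Lemma 3, $c(m-1)\to1/F(\kappa)$. Let $Q\to\infty$. $\square$

### 4.5 The optimal price

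The preceding lemmas combine into the main result.

**Theorem 2.** Let the regressors be white and Gaussian, and let $\rho^*$ be the least price over the rules of Definition 1. For all $m\ge d\ge4$,
$$F\Big(\frac{m+1}{d-3}\Big)\le\rho^*(d,m)\le7+2\log\frac m{m-d+1}. \tag{9}$$
Moreover,
$$\lim_{d\to\infty}\ \sup_{m\ge d}\left|\frac{\rho^*(d,m)}{F(m/(d-1))}-1\right|=0.$$
In particular, $\rho^*(d,d)\sim2\log d$. The projection rule is asymptotically optimal whenever $d\to\infty$ and $m/d\to1$.

*Proof.* The bounds (9) are Lemmas 5 and 6. For the limit, it suffices to consider sequences along which $m/p\to\kappa\in[1,\infty]$.

If $1<\kappa<\infty$, use Lemmas 5 and 7 and the continuity of $F$. If $\kappa=\infty$, then $1\le\rho^*\le m/b\to1$ and $F(m/p)\to1$. If $\kappa=1$, then $p/b\to\infty$, and both sides of (9), as well as $F(m/p)$, are asymptotic to $2\log(p/b)$. $\square$

**Remark 2.** The logarithm has a simple informal explanation. A single window contains about $m^q$ words of depth $q$, each with resistance about $d^q$. This gives the series $\sum_q\kappa^{-q}=\kappa/(\kappa-1)$ of disjoint blocks. Sliding the window multiplies the number of words by only about $q+1$, and $\sum_q\kappa^{-q}/(q+1)$ still diverges logarithmically as $\kappa\downarrow1$. Equation (7) also accounts for the unequal numbers of children in (5).

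### 4.6 Determinant gains

We now take $m=d$ and write $\rho(f)$ for the price of a determinant rule. Let $V_j\sim\chi_j^2$, $j=1,\dots,d$, be independent.

**Lemma 8.** With $\omega=f(V_1\cdots V_d)$,
$$\rho(f)=\frac1{(\mathbb E\omega)^2}\sum_{|s|<d}\Big(1-\frac{|s|}d\Big)T_{|s|},\qquad T_s=\mathbb E\,\frac{\big(\mathbb E[\omega\mid V_{s+1},\dots,V_d]\big)^2}{V_{s+1}}.$$

*Proof.* The price does not depend on $\ell$, so we average (1) over $\ell$. The term of lag $s\ge0$ becomes $1/d$ times a sum over the $d-s$ shared times $t$. Each summand is the expected inner product of the vectors $\omega\Phi^{-1}\mathbf e_t$ of the two windows.

Given the matrix $U$ of shared rows of $\Phi$, these two vectors are independent and identically distributed. Let $U^+=U'(UU')^{-1}$. Then $\Phi^{-1}\mathbf e_t=U^+\mathbf e_t+v$ with $v\in\ker U$. Reversing the components of the unshared rows in $\ker U$ preserves their law and $\delta^2$, and it negates $v$. The conditional mean is therefore $\mathbb E[\omega\mid U]\,U^+\mathbf e_t$.

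Apply the Gram–Schmidt process first to the other shared rows, then to row $t$, and finally to the unshared rows. The squared lengths are $V_d,\dots,V_1$. Their product is $\delta^2$, and $|U^+\mathbf e_t|^2=1/V_{s+1}$. Each summand thus equals $T_s$. $\square$

Define
$$K=\lim_{d\to\infty}d^{-1/8}\prod_{j=1}^d\frac{\Gamma(j/2)\,\Gamma(j/2+1/2)}{\Gamma(j/2+1/4)^2}\approx1.16.$$
The existence of this limit is shown in Appendix B.

**Theorem 3.** For white Gaussian regressors and $m=d$, the following statements hold.

1. For every $\mu>0$,
$$\rho(f_\mu)\ge\frac{\sqrt\pi\,2^{d/2}\,\Gamma(\frac{d+1}2)}{4\sqrt\mu}-1.$$
2. $\lim_{\mu\to\infty}\rho(f_\mu)=(d+1)(2d+1)/6$.
3. As $d\to\infty$, $\inf_\mu\rho(f_\mu)\sim\frac K2d^{1/8}\log d$. The choice $\mu=(d-1)!\sqrt d$ attains this asymptotically.
4. As $d\to\infty$, the infimum over all determinant rules is asymptotic to $Kd^{1/8}\sqrt{2\pi\log d}$.

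*Proof.* (1) Since $\mathbb E\omega\le1$, we have $\rho\ge T_0$. Conditionally on $\tau^2=\mu/(V_2\cdots V_d)$, the mean of $\omega^2/V_1$ is
$$\frac1{\sqrt{2\pi}}\int\frac{x^2e^{-x^2/2}}{(\tau^2+x^2)^2}\,dx\ \ge\ \frac1{\sqrt{2\pi}}\Big(\frac\pi{2\tau}-\int\frac{1-e^{-x^2/2}}{x^2}\,dx\Big)=\frac{\sqrt{\pi/8}}\tau-1.$$
Now use $\mathbb E\sqrt{V_2\cdots V_d}=2^{(d-1)/2}\Gamma(\frac{d+1}2)$.

(2) We have $\mu f_\mu(s)\uparrow s$, so the limit is the price of $f(s)=s$. For this rule,
$$\frac{T_s}{(\mathbb E\omega)^2}=\frac{(d+1)(d+2)}{(s+1)(s+2)(s+3)}.$$
Induction on $d$ gives
$$\sum_{|s|<d}\frac{d-|s|}{(|s|+1)(|s|+2)(|s|+3)}=\frac{d(2d+1)}{6(d+2)},$$
and the claim follows from Lemma 8.

Statements (3) and (4) are proved in Appendix B. $\square$

**Remark 3.** The noise amplification in $T_0$ is $1/V_1$, but a determinant gain sees only the product $V_1\cdots V_d$. The logarithm of the remaining factors has variance about $2\log d$. A small $\mu$ therefore admits badly conditioned windows, while a large $\mu$ gives little weight to most of the good ones. The exponent $1/8$ is the best compromise.

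## 5 Numerical Examples

The numbers below are evaluations of the formulas, not simulations.

First take $m=d=10$. The standard gain with $\mu=1$ has a price above $741$. Letting $\mu\to\infty$ gives $38.5$. The projection rule uses the same windows and the same messages, and its price is below $4.86$. The bounded gain $\delta/(\delta^2+\mu|[\operatorname{adj}\Phi]_\ell|^2)$ approaches the price of the projection rule as $\mu\to\infty$, by dominated convergence.

Table 2 compares the optimal price with that of disjoint blocks in high dimension.

| $\kappa=\lim m/d$ | 1.1 | 1.5 | 2 | 5 |
|---|---|---|---|---|
| Disjoint blocks, $\kappa/(\kappa-1)$ | 11 | 3 | 2 | 1.25 |
| Best rule, $F(\kappa)$ | 2.79 | 1.67 | 1.39 | 1.12 |

*Table 2. Limiting prices for windows proportional to the dimension.*

## 6 Conclusion

For white Gaussian regressors, splitting a regression into scalar ones through a finite window has a cost that we have determined asymptotically in the dimension. Within the class of Definition 1, it is $F(m/(d-1))$, which is asymptotic to $2\log d$ for square windows. Determinant gains pay a power of $d$ instead, and normalizing by a row of the adjugate removes this excess.

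The results do not cover regressors generated by feedback or extension filters with infinite memory. The rules of Lemma 7 establish attainability, but they are expensive to compute and their scalar regressors need not be nonnegative. Whether $F(\kappa)$ can be reached with nonnegative scalar regressors is left open.

## Appendix A. Proof of Lemma 3

Let $\Theta$ be the left side of (6) minus the right side. At $u=b$, $\Theta=-a/b-a/N\le0$. At $u=a+b$,
$$\Theta=2\Big(\log\Big(1+\frac ab\Big)-\frac a{a+b}\Big)\ge0.$$
For $u\ge b$,
$$\partial_u\Theta=\frac{a-b+2u}{u^2}+\frac1N\ge\frac1u+\frac1N. \tag{10}$$
This gives existence, uniqueness and smoothness. Equation (6) is invariant under a common scaling of $(u,a,b,N)$, so $c$ depends only on $(a/N,b/N)$.

(1) The case $N=0$ is immediate. For $N>0$, implicit differentiation gives
$$\partial_au=\frac{u(N+u)}{(N+u)^2-N(N+b-a)}>0.$$
Equivalently, $\partial_au=c+(N+b-a)\partial_ac$. The two sides of the claimed identity thus have the same derivative, and both equal $b$ at $a=0$.

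(2) Put $a=N+b$, $y=N/u$ and $\kappa=1+b/N$. Then (6) becomes (7), and $1/c=1+y$.

(3) Let $\Delta=a+b-u\ge0$. We claim that $\Delta\le N$ whenever $a\le N+b$. This is clear if $u\ge2b$. If $u<2b$, then (6) and $a\ge u-b$ give
$$\frac\Delta N\le2\Big(\frac bu+\log\frac ub-1\Big)\le2\log2-1<1.$$
Since $\partial_N\Theta=\Delta/N^2$, inequality (10) gives
$$0\le-\partial_Nu\le(\Delta/N)\,c\le c.$$
In particular, $c$ is nonincreasing in $N$. Integrating from $N-1$ to $N$ proves the statement. When $N=1$, the bound on $\Delta$ supplies the required continuity at the lower endpoint. $\square$

## Appendix B. Proof of Theorem 3(3) and (4)

Put $\Lambda=\log d$ and $Z=\log(V_1\cdots V_d/(d-1)!)$. Let $\mathsf p$ be the density of $Z$, and let $M(\beta)=\mathbb Ee^{\beta Z}$. We regard $\omega$ as a function of $Z$.

*Step 1: the density of $Z$.* This step is the known mod-Gaussian analysis of random determinants (cf. Dal Borgo et al., 2019). By Stirling's formula,
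$$\mathbb EV_j^\beta=\frac{2^\beta\Gamma(j/2+\beta)}{\Gamma(j/2)}=j^\beta\exp\Big(\frac{\beta(\beta-1)}j+O(j^{-2})\Big).$$
Hence $d^{-\beta^2}M(\beta)$ converges, locally uniformly on $\operatorname{Re}\beta>-1/2$, to a continuous nonvanishing function $\Psi$. In particular, $K=\Psi(1/2)/\Psi(1/4)^2$.

Uniformly for $\beta\in[1/8,1/2]$ and real $t$,
$$|M(\beta+\mathrm it)|\le\frac{C\,d^{\beta^2-\min(t^2,1)}}{1+t^2}.$$
For $|t|\le1$, this follows from the convergence above. For $|t|\ge1$, compare with $t=1$ using
$$\left|\frac{\Gamma(x+\mathrm it)}{\Gamma(x)}\right|^2=\prod_{r\ge0}\Big(1+\frac{t^2}{(x+r)^2}\Big)^{-1}.$$
All factors decrease in $|t|$, and two of those belonging to $j=1$ supply the decay.

Fourier inversion now gives, uniformly for these $\beta$,
$$\sup_z\mathsf p(z)e^{\beta z}\le\frac{Cd^{\beta^2}}{\sqrt\Lambda},\qquad \mathsf p(2\beta\Lambda+x)\sim\frac{\Psi(\beta)\,d^{-\beta^2}e^{-\beta x}}{\sqrt{4\pi\Lambda}}\quad(x\text{ fixed}). \tag{11}$$
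Parseval's identity gives
$$\mathcal J\triangleq\int\mathsf p(z)^2e^{z/2}dz\sim\frac{\Psi(1/4)^2d^{1/8}}{\sqrt{8\pi\Lambda}}. \tag{12}$$

*Step 2: the terms $T_s$.* Let $Y=Z-\log V_1$ and $z_*=3\Lambda/4$. Integrating over $V_1$ gives
$$T_0=\frac{M(1/2)}2\int\omega(z)^2e^{-z/2}\vartheta(z)\,dz,\qquad \vartheta(z)=\frac{\mathbb E[e^{Y/2}\exp(-e^{z-Y}/2)]}{\mathbb Ee^{Y/2}}. \tag{13}$$
Since $1-e^{-t}\le t^{1/8}$,
$$0\le1-\vartheta(z)\le Ce^{z/8}\frac{M(3/8)}{M(1/2)}\le Cd^{-1/64}e^{(z-z_*)/8}. \tag{14}$$
By the Cauchy–Schwarz and Markov inequalities,
$$\big(\mathbb E[\omega;Z>z_*]\big)^2\le T_0\,e^{-3z_*/8}\,\mathbb E[V_1e^{3Z/8}]\le Cd^{-9/64}T_0. \tag{15}$$
Finally, suppose that $\omega^2\le Be^{\beta Z}$ for a fixed $\beta>0$. Jensen's inequality gives
$$T_s\le\mathbb E[\omega^2/V_{s+1}]\le\frac{BM(\beta)}{s-1+2\beta}\quad(s\ge1),\qquad\text{so}\qquad \sum_{s=1}^{d-1}T_s\le CB\Lambda d^{\beta^2}. \tag{16}$$

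*Step 3: proof of (4).* Split $\mathbb E\omega$ at $z_*$. Apply the Cauchy–Schwarz inequality with (13) and (14) below $z_*$, and use (15) above it. Uniformly over all determinant rules,
$$\mathbb E\omega\le\sqrt{T_0}\left(\sqrt{\frac{(2+o(1))\mathcal J}{M(1/2)}}+Cd^{-9/128}\right).$$
By (12),
$$\frac{M(1/2)}{2\mathcal J}\sim Kd^{1/8}\sqrt{2\pi\Lambda}.$$
Since $9/64>1/8$ and $\rho\ge T_0/(\mathbb E\omega)^2$, the lower bound follows.

For the upper bound, take $\omega(z)=\mathsf p(z)e^{z/2}$, which is bounded by (11). Then $\mathbb E\omega=\mathcal J$ and $T_0\le M(1/2)\mathcal J/2$. By (11), we may use (16) with $\beta=1/3$ and $B=Cd^{2/9}/\Lambda$. The nonzero lags therefore contribute $O(\Lambda d^{1/12})$ to the price, which is negligible.

*Step 4: proof of (3).* Write $\mu=(d-1)!\,d^{2\beta}$ with $\beta\in\mathbb R$. Then $\omega=\varsigma(Z-2\beta\Lambda)$, where $\varsigma(x)=e^x/(1+e^x)$. We use
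$$\int\varsigma(x)^2e^{-x/2}dx=\frac\pi2,\qquad \int\varsigma(x)e^{-\beta x}dx=\frac\pi{\sin\pi\beta}\quad(0<\beta<1).$$
By (13) and (14), $T_0\sim\frac\pi4\Psi(1/2)d^{1/4-\beta}$ uniformly for $\beta\le3/8$. There are three ranges of $\beta$.

For $\beta\in[1/8,3/8]$, relation (11) and dominated convergence give, uniformly,
$$\mathbb E\omega\sim\frac{\pi\Psi(\beta)\,d^{-\beta^2}}{\sin(\pi\beta)\sqrt{4\pi\Lambda}},\qquad \frac{T_0}{(\mathbb E\omega)^2}\sim\frac{\Psi(1/2)\sin^2(\pi\beta)}{\Psi(\beta)^2}\,\Lambda\,d^{1/8+2(\beta-1/4)^2}.$$
The prefactor is positive and continuous. The minimum over this range is thus asymptotic to the value at $\beta=1/4$, which is $\frac K2\Lambda d^{1/8}$.

For $\beta\le1/8$, let $\beta_+=\max(\beta,0)$. The inequality $\varsigma(x)\le e^{\beta_+x}$ gives $\mathbb E\omega\le Cd^{-\beta_+^2}$. Hence $\rho\ge d^{5/32}/C$.

For $\beta\ge3/8$, consider the fraction $\mathbb E[\omega;Z>z_*]/\mathbb E\omega$. It is nondecreasing in $\mu$, because $f_{\tilde\mu}/f_\mu$ is an increasing function when $\tilde\mu>\mu$. At $\beta=3/8$, it has a positive limit by (11). Hence (15) gives $\rho\ge d^{9/64}/C$.

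Both outer ranges give prices of larger order than $\Lambda d^{1/8}$, which proves the lower bound. At $\beta=1/4$ we have $\omega^2\le d^{-1/8}e^{Z/4}$. By (16), the nonzero lags then contribute only $O(\Lambda^2d^{1/16})$ to the price. The lower bound is therefore attained asymptotically at $\mu=(d-1)!\sqrt d$. $\square$
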